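# The Price of Strategically Withheld Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When features can be missing for innocent reasons, an applicant can hide the unfavorable ones. Krishnaswamy et al. (2021) showed how to compute the best classifier that removes this incentive. We ask how much accuracy such a *truthful* classifier must give up when each feature is missing independently with probability $\epsilon$. We give two answers, neither of which depends on the number of features.

First, for every population, strategic withholding is no worse than local differential privacy. Our classifier, Skeptic, turns any sequential protocol with privacy parameter $\ln(1/\epsilon)$ into a truthful rule with exactly the same acceptance probabilities. The private channels are the only ones for which such a guarantee holds. For binary features, withholding is therefore never worse than flipping each bit with probability $\epsilon/(1+\epsilon)$. At flip probability $\epsilon/(1+2\epsilon)$, by contrast, the noisy bits can classify almost perfectly while every truthful classifier is close to guessing.

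Second, suppose the features are independent and every value has probability at least $\alpha$. Then truthfulness multiplies the squared error due to missing data by at most $1/(\alpha+\epsilon-\alpha\epsilon)$, however the label depends on the features. This constant is attained. For misclassification error, we determine the worst ratio to within a factor $2/(1-\alpha)$.

## 1 Introduction

A contractor bidding for public work may be asked for the evaluations of its past projects. Some clients never write one, so a gap in the file cannot be grounds for rejection. But a contractor can then leave out a poor evaluation, and the gap will look like any other.

Krishnaswamy et al. (2021) formulated this situation as a classification problem. They showed that the decision maker, or *principal*, may restrict attention to truthful classifiers, under which dropping a feature never helps. Their Mincut algorithm finds the best one when the distribution is known. This leaves open how good the best one is, and there is reason to worry when the features are many.

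**Example 1.** *Each of $k$ evaluations is a pass or a fail, and each is missing with probability $\epsilon$. Half of the contractors are good and passed every time. The others failed exactly once, on a uniformly random project. With honest reports, rejecting whoever shows a fail has error $\epsilon/2$.*

*Now let the bad contractors hide their fail. Every file then consists of passes and uniformly placed blanks, so only the number of blanks is informative:*

| Contractor | Fails shown | Number of blanks |
|---|---|---|
| good | 0 | $\mathrm{Bin}(k,\epsilon)$ |
| bad | 0 | $1+\mathrm{Bin}(k-1,\epsilon)$ |

*For fixed $\epsilon$, the two counts are at total variation distance $O(k^{-1/2})$. Every truthful classifier thus has error at least $1/2-O(k^{-1/2})$.*

One might conclude that more features give more places to hide, so that any useful guarantee must deteriorate with $k$. We show that this is not so. The population in Example 1 is also fragile under a little random noise, and only such populations can be badly hurt by withholding.

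**Our contributions.** The paper is organized around three questions. Section 2 sets up the model, and the Supplement contains every proof.

*What can a truthful classifier guarantee on an arbitrary population? (Section 3)* It can match every sequential locally private protocol run on the complete data (Theorem 1). The conversion is one backward pass over the protocol and does not use the population. A feature-by-feature noise model can be matched on all populations if and only if it is private with parameter $\ln(1/\epsilon)$ (Theorem 2).

*How does the best truthful rule compare with the Bayes rule for honest agents? (Section 4)* For independent features, we find the exact worst-case ratio under squared loss (Theorem 3). It is the same for $k$ features as for one, and for fair bits it is $2/(1+\epsilon)<2$. The ratio of misclassification errors is at most twice as large (Theorem 4).

*Which assumptions are needed? (Section 5)* With dependent features the ratio is unbounded, even if every bit is almost fair given all the others. The noise level of Section 3 is right up to $O(\epsilon^2)$, even if we only ask to beat guessing (Theorem 5). Both guarantees fail if features go missing in a correlated way (Proposition 2).

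**Related work.** The model belongs to strategic classification (Hardt et al., 2016). Krishnaswamy et al. (2021) and Zhang et al. (2021) compute optimal truthful rules. The former also prove a generalization bound and compare with non-strategic baselines experimentally. Our results bound the error of the optimum itself.

In economics, evidence that may be innocently missing goes back to Dye (1985). Hart et al. (2017) and Rappoport (2025) characterize the receiver-optimal outcome of general evidence games. Lichtig and Weksler (2023) show that better evidence benefits the receiver. The closest explicit analyses with many pieces of evidence are those of Shin (2003), where each piece is unambiguously good or bad news, and Gao (2023), who treats i.i.d. samples in a large-sample limit. We allow any finite number of features and any relation to the label, so the same value can be good news in one file and bad news in another. We know of no earlier dimension-free bound in this generality.

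Privacy is a known route to approximate truthfulness (McSherry and Talwar, 2007). It gives exact truthfulness when mixed with a mechanism that punishes lies (Nissim et al., 2012). Here truthfulness is exact and the protocol loses no accuracy. Appendix A credits the techniques we borrow.

## 2 Preliminaries

**Model with randomly missing features:** Feature $i\in[k]$ takes values in a finite set $A_i$. A *population* is a distribution of $(X,Y)$, where $X\in\prod_iA_i$ and $Y\in\{0,1\}$. Fix $\epsilon\in(0,1)$, known to the principal.

Let $Z(x)$ be obtained from $x$ by replacing each coordinate with $*$ with probability $\epsilon$, independently of everything else. The agent holds $Z=Z(X)$. Random deletion is also how Krishnaswamy et al. generate naturally missing data in their experiments.

Write $z^i$ for $z$ with feature $i$ replaced by $*$. Write $z\to z'$ if $z'$ arises from $z$ by zero or more such replacements. An agent holding $z$ may report any such $z'$, and wants the label 1. We use $(a,z_{-i})$ for $z$ with coordinate $i$ set to $a$.

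**Truthful scores and classifiers:** A *score* is a real function $g$ on $\prod_i(A_i\cup\{*\})$. It is *truthful* if $g(z)\ge g(z^i)$ for all $z$ and $i$. A *classifier* is a score with values in $\{0,1\}$. Define
$$
\ell_B=\min_f\Pr[f(Z)\ne Y],\qquad \ell_T=\min_{f\text{ truthful}}\Pr[f(Z)\ne Y].
$$
Thus $\ell_B$ is the Bayes error with honest agents. Against strategic agents, any classifier $f$ acts as the truthful classifier $z\mapsto\max_{z':z\to z'}f(z')$. So $\ell_T$ is the least error achievable against them. It is the error of Mincut on the true distribution.

If $g$ is a truthful score with values in $[0,1]$, then each threshold rule $\mathbf 1[g>\tau]$ is truthful. Averaging over a uniform $\tau\in[0,1]$ gives
$$
\ell_T\le \mathbb E\,|g(Z)-Y|. \tag{1}
$$
We may therefore read $g$ as an acceptance probability and still obtain bounds for deterministic classifiers.

## 3 The Skeptic Classifier

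Our benchmark is a principal who faces no missing data and no strategic behavior, but sees each feature through noise.

**Definition 1.** A *channel* $Q$ assigns to each feature value $a$ a distribution $Q(\cdot\mid a)$ on a finite set of messages. It is *$\epsilon$-bounded* if
$$
Q(w\mid a)\ge\epsilon\,Q(w\mid b)\qquad\text{for all }w,a,b.
$$

This is local differential privacy (Kasiviswanathan et al., 2011) with privacy parameter $\ln(1/\epsilon)$. Each feature plays the role of one user.

**Definition 2.** A *protocol* is a finite rooted directed acyclic graph. Each leaf carries a value in $[0,1]$. Each internal node $v$ has a feature $i(v)$ and a channel $Q_v$ whose messages are the children of $v$. No feature occurs twice on a path.

On a complete input $x$, the protocol starts at the root and moves from $v$ to a child drawn from $Q_v(\cdot\mid x_{i(v)})$. Its output $H(x)$ is the value of the leaf reached. The protocol is *$\epsilon$-bounded* if all its channels are.

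Skeptic evaluates the protocol from the leaves upward. At each node, it treats a blank as the least favorable value of the feature. This alone would bias the result downward, so it gives a reported value a bonus that cancels the bias exactly.

> **Algorithm 1: Skeptic**
>
> **Input:** an $\epsilon$-bounded protocol and a report $z$.
>
> 1. For each leaf $v$, set $g_v$ to its value.
> 2. For each internal node $v$, children first, with $i=i(v)$:
>    - Set $t_a\gets\sum_wQ_v(w\mid a)\,g_w$ for each $a\in A_i$, and $m\gets\min_bt_b$.
>    - If $z_i=*$, set $g_v\gets m$.
>    - If $z_i=a$, set $g_v\gets t_a+\frac{\epsilon}{1-\epsilon}(t_a-m)$.
>
> **Return:** $g(z)=g_{\mathrm{root}}$.

The bonus creates a danger. By dropping a *different* feature, the agent may lower $m$ and so enlarge the bonus. Definition 1 is precisely the condition under which this can never pay.

**Theorem 1.** *For every $\epsilon$-bounded protocol, the score $g$ of Algorithm 1 is truthful and takes values in $[0,1]$. For every complete input $x$,*
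$$
\mathbb E\,g(Z(x))=\mathbb E\,H(x).
$$
*More generally, $\mathbb E\,\varphi(g(Z(x)))\le\mathbb E\,\varphi(H(x))$ for every convex $\varphi$.*

For a binary feature, the natural channel is randomized response (Warner, 1965) with flip probability $\epsilon/(1+\epsilon)$. Suppose the two children have values $g^-\le g^+$. Reporting the value that points to the better child earns $g^+$. Reporting the other value, or nothing, earns $(g^-+\epsilon g^+)/(1+\epsilon)$. This pools bad news with no news, as in Shin (2003), except that the rest of the report determines which value is the bad news.

**Example 2.** *Let $\epsilon=1/4$, so the flip probability is $1/5$. Consider the protocol that reads two noisy bits in order and accepts if they agree. Skeptic gives the following scores, for $a\in\{0,1\}$:*

| $z$ | $(a,a)$ | $(1-a,a)$ | $(*,a)$ | $(a,*)$ | $(*,*)$ |
|---|---|---|---|---|---|
| $g(z)$ | $1$ | $9/25$ | $9/25$ | $1/5$ | $1/5$ |

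*Dropping a feature never helps. Averaged over the missing data, equal bits are accepted with probability $17/25$ and unequal bits with probability $8/25$, just as in the protocol.*

**Which noise can be matched:** Given channels $Q=(Q_1,\dots,Q_k)$, let $\widetilde X$ be obtained by passing each $X_i$ independently through $Q_i$. Let $\ell_Q$ be the Bayes error for predicting $Y$ from $\widetilde X$.

**Theorem 2.** *The inequality $\ell_T\le\ell_Q$ holds for every population if and only if every $Q_i$ is $\epsilon$-bounded.*

For binary features, let $N(\delta)$ be the Bayes error when every bit is flipped with probability $\delta$. Then every population satisfies
$$
\ell_T\le N\!\left(\frac{\epsilon}{1+\epsilon}\right), \tag{2}
$$
and no smaller flip probability works. With honest agents, filling the blanks by fair coins gives $\ell_B\le N(\epsilon/2)$. In this sense, strategic behavior multiplies the noise by $2/(1+\epsilon)$.

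**Implementing Skeptic:** Honest but incomplete training data suffice to sample $(\widetilde X,Y)$. Fix any $b\in A_i$. For a blank, draw the message from $Q_i(\cdot\mid b)$. For a value $a$, draw it from $(Q_i(\cdot\mid a)-\epsilon Q_i(\cdot\mid b))/(1-\epsilon)$.

One can train any classifier on these samples, with no incentive constraints, and then apply Algorithm 1. The resulting randomized truthful rule has exactly the population error of the trained classifier.

A prediction takes $O(E\max_i|A_i|)$ arithmetic operations for a protocol with $E$ edges. For binary features, this is linear in the size of a decision tree. It is $O(kW)$ for a linear threshold rule with integer weights of total magnitude $W$, using partial sums as nodes. An arbitrary classifier may need an exponentially large protocol.

## 4 Independent features and the exact price of truthfulness

We now compare with the Bayes rule on the *same* incomplete data. In this section $X_1,\dots,X_k$ are independent, and each value of each feature has probability at least $\alpha\in(0,1/2]$. The label may depend on $X$ in any way.

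Let $\eta(x)=\mathbb E[Y\mid X=x]$ and $u(z)=\mathbb E[Y\mid Z=z]$. The squared loss of a score $g$ equals $\mathbb E(Y-\eta(X))^2+\mathbb E(\eta(X)-g(Z))^2$. The first term is present even with complete data. The least values of the second term, for honest and for strategic agents, are
$$
R_B=\mathbb E(\eta(X)-u(Z))^2,\qquad R_T=\min_{g\text{ truthful}}\mathbb E(\eta(X)-g(Z))^2 .
$$
Put
$$
K=\frac1{\alpha+\epsilon(1-\alpha)} .
$$

**Theorem 3.** *Every such population satisfies $R_T\le K\,R_B$. For every $k$, $\alpha$ and $\epsilon$, some such population has $R_T=K\,R_B>0$.*

In particular, the price is below $1/\alpha$ for all $k$ and $\epsilon$. The proof shows that removing the incentives for all features at once costs no more than the sum of the costs of removing them separately. It then charges each separate cost to the error that the feature's innocent absence already causes.

Thresholding the optimal score gives a bound for classification.

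**Theorem 4.** *Every such population satisfies*
$$
\ell_T\le 2K\,\ell_B(1-\ell_B).
$$
*For every $k$, $\alpha$ and $\epsilon$, some such population has*
$$
\frac{\ell_T}{\ell_B}=\frac{1-\alpha}{\max\{\alpha,\epsilon(1-\alpha)\}}\ \ge\ (1-\alpha)K .
$$

At $\epsilon=\alpha/(1-\alpha)$ the displayed ratio equals $2(1-\alpha)K$. Letting $\alpha\to0$ shows that the coefficient 2 cannot be lowered. For fair bits, Mincut always has error at most $4\ell_B/(1+\epsilon)$.

A multiplicative bound says little when the label is very noisy or some values are rare. The following additive bound does not involve $\alpha$.

**Proposition 1.** *Suppose that changing feature $i$ alone changes $\eta$ by at most $c_i$. Then*
$$
R_T-R_B\le\epsilon\sum_ic_i^2,\qquad \ell_T-\ell_B\le\Big(\epsilon\sum_ic_i^2\Big)^{1/2}.
$$

**Connection with disclosure games:** The proof of Theorem 3 works for any real function $\eta$. Think of $\eta(X)$ as the value of a firm whose manager holds $Z$, and let the market price be the expected value given what is disclosed. Hart et al. (2017) prove that in a finite evidence game with single-peaked receiver payoffs, such as negative squared error, the truth-leaning equilibrium has the same outcome as the optimal deterministic mechanism.

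The mean squared pricing error in that equilibrium is therefore $R_T$. By Theorem 3, voluntary disclosure has at most $K$ times the error of perfectly enforced disclosure. This holds for any number of independent signals and any value function.

## 5 Limits of the guarantees

Example 1 relies on a rare feature value. One might hope that Section 4 extends to dependent features as long as no value is rare given the others. It does not. The same construction shows how abruptly (2) fails at a slightly lower noise level.

**Theorem 5.** *Fix $\epsilon\in(0,1)$. In each case below, there is a sequence of populations with binary features, $\Pr[Y=1]=1/2$ and $\ell_T\to1/2$.*

*(a) For any $\gamma\in(0,1/2)$, we can have $\ell_B\to0$ and $|\Pr[X_i=1\mid X_{-i},Y]-1/2|\le\gamma$ for all $i$.*

*(b) For any $\delta\in(0,1/2)$ with $\delta(1-\delta)<\epsilon/(1+3\epsilon)$, we can have $N(\delta)\to0$. This includes $\delta=\epsilon/(1+2\epsilon)$.*

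Independence of the blanks matters as well. If some agents are systematically better documented than others, they have spare features to discard. This is the force studied by Gao (2023).

**Proposition 2.** *Let $X$ be uniform on $\{0,1\}^k$, with $k$ odd, and let $Y$ be its majority. Suppose that, according to an independent fair coin, either nothing is missing or each feature is missing independently with probability $\epsilon$. Then, as $k\to\infty$,*
$$
\limsup\ell_B\le\frac{\sqrt\epsilon}{4},\qquad \limsup N\!\left(\frac{\epsilon}{1+\epsilon}\right)\le\sqrt\epsilon,\qquad \liminf\ell_T\ge\frac14 .
$$

Without the coin, (2) would give $\limsup\ell_T\le\sqrt\epsilon$. So for small $\epsilon$, completing the files of half of the agents makes the principal much worse off.

## 6 Conclusion

When features go missing independently at a known rate, the cost of strategic withholding has bounds that do not grow with the number of features. On any population it is at most the cost of local privacy. With independent features it is at most a constant times the cost of the missing data itself, and for squared loss we have found the constant.

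Three questions remain open. The first is the exact worst ratio for misclassification error, which lies between $(1-\alpha)K$ and $2K$. The second is the exact flip probability, between $\epsilon/(1+2\epsilon)$ and $\epsilon/(1+\epsilon)$, at which the separation in Theorem 5(b) becomes impossible. The third is whether Theorem 1 extends to fully interactive private protocols, which may return to a feature many times.

## Ethics Statement

Skeptic preserves acceptance probabilities on average over the missing data. An individual who happens to have many blanks is still at a disadvantage. If missing rates differ between groups, using one rate for everyone shifts errors onto the less documented group. These rates should be measured before any deployment.

# Supplement

## A Further related work

Writing a private channel on input $a$ as a mixture that contains its law on another input $b$ is a standard step in privacy amplification (Feldman et al., 2021; see also Balle et al., 2019). What we add is the choice of $b$ by backward induction, and the fact that this choice makes the score truthful in all features at once. The cancellation of a minimum against a maximum recalls random-turn games, in which optimal play has the same value as random play (Peres et al., 2007).

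Lemma 1 below adapts the directed $L^2$ Poincaré inequality. Ferreira Pinto (2024) proved that inequality on the solid cube, and Fei and Ferreira Pinto (2025, Theorem 1.10) proved it with constant 1 on the uniform hypercube. Both use a directed heat flow. We need other partial orders and non-uniform weights, so we give a full proof, with one penalized minimization in place of the flow.

The passage from squared loss to misclassification error uses the same elementary inequalities as Cover and Hart (1967). Lemma 2 is a standard fact about detecting a planted block; see Addario-Berry et al. (2010) for problems of this kind. The proofs below do not depend on any of these papers.

## B Proofs

### Theorem 1 (Skeptic is truthful and matches the protocol)

*Proof.* Let $H_v(x)$ be the output of the protocol started at $v$. We show by induction from the leaves that:

1. $g_v$ takes values in $[0,1]$ and depends only on the features read at or below $v$;
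2. $g_v$ is truthful;
3. $\mathbb E\,\varphi(g_v(Z(x)))\le\mathbb E\,\varphi(H_v(x))$ for all $x$ and all convex $\varphi$.

These hold at a leaf. Let $v$ be internal, with feature $i$ and channel $Q$. Since no feature repeats on a path, the children's scores $g_w$ do not depend on $z_i$. For $a,b\in A_i$, put
$$
P_{a,b}(w)=\frac{Q(w\mid a)-\epsilon Q(w\mid b)}{1-\epsilon}.
$$
By Definition 1, this is a probability distribution on the children. Since $t_a+\frac\epsilon{1-\epsilon}(t_a-m)=\frac{t_a-\epsilon m}{1-\epsilon}$, Algorithm 1 computes
$$
g_v(z)=
\begin{cases}
\min_b\sum_wQ(w\mid b)\,g_w(z), & z_i=*,\\[2pt]
\max_b\sum_wP_{a,b}(w)\,g_w(z), & z_i=a.
\end{cases}
\tag{3}
$$
Both extrema are attained at any $b$ minimizing $t_b$. We fix such a $b$ as a function of $z_{-i}$.

Claim 1 follows because $g_v(z)$ is a convex combination of the numbers $g_w(z)$.

For claim 2, dropping feature $i$ does not raise $g_v$, because $t_a\ge m$. Dropping any other feature raises no $g_w$, by induction. Both expressions in (3) are nondecreasing in every $g_w$, so $g_v$ does not rise.

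For claim 3, let $a=x_i$ and condition on $Z_{-i}(x)$. This fixes $b$ and all the $g_w$, while feature $i$ is still missing with probability $\epsilon$. By (3) and Jensen's inequality, the conditional expectation of $\varphi(g_v)$ is at most
$$
\sum_w\big[\epsilon Q(w\mid b)+(1-\epsilon)P_{a,b}(w)\big]\varphi(g_w)=\sum_wQ(w\mid a)\,\varphi(g_w).
$$
The weights on the right no longer involve $b$. Taking expectations and using the induction hypothesis gives
$$
\mathbb E\,\varphi(g_v(Z(x)))\le\sum_wQ(w\mid x_i)\,\mathbb E\,\varphi(H_w(x))=\mathbb E\,\varphi(H_v(x)).
$$
The choices $\varphi(t)=t$ and $\varphi(t)=-t$ at the root give the equality of means. ∎

### Theorem 2 (exactly the $\epsilon$-bounded channels can be matched)

*Proof.* Suppose every $Q_i$ is $\epsilon$-bounded. Take the protocol that reads the features in order through these channels and outputs the Bayes decision for the messages received. Let $g$ be its Skeptic score. For each fixed label $y$, the quantity $|g-y|$ is affine in $g\in[0,1]$. So Theorem 1 gives $\mathbb E|g(Z)-Y|=\ell_Q$, and (1) gives $\ell_T\le\ell_Q$.

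Conversely, suppose $Q_i(w\mid a)<\epsilon Q_i(w\mid b)$ for some $i,w,a,b$. Let all other features be constant. Let $(X_i,Y)$ equal $(a,1)$ with probability $1/(1+\epsilon)$, and $(b,0)$ otherwise.

For a truthful classifier $f$, put $\rho=\Pr[f(*,Z_{-i})=0]$. An agent with $Y=1$ is rejected with probability at least $\epsilon\rho$. By truthfulness, an agent with $Y=0$ is rejected with probability at most $\rho$. The error of $f$ is therefore at least
$$
\frac{\epsilon\rho+\epsilon(1-\rho)}{1+\epsilon}=\frac\epsilon{1+\epsilon}.
$$
The rule that rejects exactly when $\widetilde X_i=w$ has error
$$
\frac{Q_i(w\mid a)+\epsilon\,(1-Q_i(w\mid b))}{1+\epsilon}<\frac\epsilon{1+\epsilon}.
$$
Hence $\ell_Q<\ell_T$. ∎

### Theorem 3 (the price under squared loss is $K$)

Under the assumptions of Section 4, the law of $Z$ is a product measure with full support. Give scores the inner product $\langle f,g\rangle=\mathbb E f(Z)g(Z)$. Define
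$$
\Delta_ig(z)=g(z^i)-g(z),\qquad C_i=\{g:\Delta_ig\le0\},\qquad C=\bigcap_iC_i .
$$
Thus $C$ is the closed convex cone of truthful scores. Since $u(Z)=\mathbb E[\eta(X)\mid Z]$, orthogonality gives
$$
R_T=R_B+\operatorname{dist}(u,C)^2. \tag{4}
$$

**Lemma 1.** *Every score $f$ satisfies $\operatorname{dist}(f,C)^2\le\sum_i\operatorname{dist}(f,C_i)^2$.*

*Proof.* Call the right-hand side $D^2$. For $\lambda>0$, let $g=g_\lambda$ minimize the coercive, continuously differentiable function
$$
\|f-g\|^2+\lambda\sum_i\|(\Delta_ig)_+\|^2 .
$$
Put $p_i=\lambda(\Delta_ig)_+$ and $r_i=\Delta_i^*p_i$, where $\Delta_i^*$ is the adjoint. The first-order condition says that $f-g=\sum_ir_i$.

We claim that $\langle r_i,r_j\rangle\ge0$ for $i\ne j$. Because the measure is a product, both $\Delta_i$ and $\Delta_i^*$ act on coordinate $i$ alone. They therefore commute with $\Delta_j$, and
$$
\langle r_i,r_j\rangle=\langle\Delta_j\Delta_i^*p_i,\,p_j\rangle=\langle\Delta_jp_i,\,\Delta_ip_j\rangle .
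$$
Fix $z$, and let $s=\Delta_j\Delta_ig(z)=\Delta_i\Delta_jg(z)$. The map $t\mapsto t_+$ is nondecreasing. So $\Delta_jp_i(z)$ and $\Delta_ip_j(z)$ are both nonnegative if $s\ge0$, and both nonpositive if $s\le0$. This proves the claim, and hence
$$
\sum_i\|r_i\|^2\le\|f-g\|^2 .
$$

Let $h_i$ be the point of $C_i$ nearest to $f$. Then $\langle r_i,h_i\rangle=\langle p_i,\Delta_ih_i\rangle\le0$, while $\langle r_i,g\rangle=\langle p_i,\Delta_ig\rangle\ge0$. By Cauchy–Schwarz,
$$
\|f-g\|^2=\sum_i\langle r_i,f-g\rangle\le\sum_i\langle r_i,f-h_i\rangle\le\Big(\sum_i\|r_i\|^2\Big)^{1/2}D\le\|f-g\|\,D .
$$
So $\|f-g_\lambda\|\le D$ for every $\lambda$.

Comparing the objective with its value at $0$ gives $\sum_i\|(\Delta_ig_\lambda)_+\|^2\le\|f\|^2/\lambda$. The bounded family $g_\lambda$ has a limit point as $\lambda\to\infty$. That point lies in $C$ and is within distance $D$ of $f$. ∎

*Proof of Theorem 3.* Write $\beta=\epsilon(1-\alpha)$, so that $K=1/(\alpha+\beta)$. Let $\pi_i$ be the law of $X_i$. By independence, $u(z)$ is the average of $\eta$ over the missing coordinates, each drawn from its $\pi_i$. In particular,
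$$
u(*,z_{-i})=\sum_a\pi_i(a)\,u(a,z_{-i}). \tag{5}
$$
Define
$$
V_i=\mathbb E\big(u(X_i,Z_{-i})-u(*,Z_{-i})\big)^2 .
$$

*Step 1: $\operatorname{dist}(u,C_i)^2\le(K-1)\,\epsilon V_i$.* Fix $z_{-i}$, and put $v_a=u(a,z_{-i})-u(*,z_{-i})$. By (5), $v$ has mean zero under $\pi_i$. Let $\sigma^2$ be its variance, and let $m=v_b$ be its minimum. The covariance of $v$ with the indicator of $b$ is $\pi_i(b)m$. Cauchy–Schwarz therefore gives
$$
m^2\le\sigma^2\,\frac{1-\pi_i(b)}{\pi_i(b)}\le\sigma^2\,\frac{1-\alpha}{\alpha}.
$$
With $\theta=\alpha/(\alpha+\beta)$, define
$$
h(*,z_{-i})=u(*,z_{-i})+\theta(1-\epsilon)m,\qquad h(a,z_{-i})=u(*,z_{-i})+\theta(v_a-\epsilon m).
$$
The second value exceeds the first by $\theta(v_a-m)\ge0$. Doing this for every $z_{-i}$ gives a score $h\in C_i$.

Given $Z_{-i}=z_{-i}$, the expectation of $(u-h)^2$ is
$$
\begin{aligned}
(1-\epsilon)\big[(1-\theta)^2\sigma^2+\theta^2\epsilon^2m^2\big]+\epsilon\,\theta^2(1-\epsilon)^2m^2
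&=(1-\epsilon)\big[(1-\theta)^2\sigma^2+\theta^2\epsilon m^2\big]\\
&\le(1-\epsilon)\,\sigma^2\big[(1-\theta)^2+\theta^2\beta/\alpha\big]\\
&=(1-\epsilon)\,\sigma^2\beta K .
\end{aligned}
$$
Since $(1-\epsilon)(1-\alpha)=1-1/K$, the last expression equals $(K-1)\epsilon\sigma^2$. The average of $\sigma^2$ over $Z_{-i}$ is $V_i$, which completes the step.

*Step 2: $\epsilon\sum_iV_i\le R_B$.* Condition on $Z=z$, and let $S$ be the set of missing features. The variables $X_i$ for $i\in S$ are independent with laws $\pi_i$. Put $W=\eta(X)-u(z)$, and for $i\in S$ put
$$
W_i=\mathbb E[W\mid Z=z,\,X_i]=u(X_i,z_{-i})-u(z).
$$
Under the conditional law, the $W_i$ are independent and centered, and $\mathbb E[WW_i]=\mathbb E[W_i^2]$. Expanding $\mathbb E(W-\sum_{i\in S}W_i)^2\ge0$ gives
$$
\mathbb E[W^2\mid Z=z]\ge\sum_{i\in S}\mathbb E[W_i^2\mid Z=z].
$$
Now average over $z$. The left side becomes $R_B$. Feature $i$ is missing with probability $\epsilon$, independently of $(X_i,Z_{-i})$, so the right side becomes $\epsilon\sum_iV_i$.

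Combining (4), Lemma 1 and the two steps gives
$$
R_T\le R_B+(K-1)\,\epsilon\sum_iV_i\le K\,R_B .
$$

*Step 3: equality.* Take binary features with $\Pr[X_i=0]=\alpha$, and let $Y=X_1$. Then $R_B=\epsilon\alpha(1-\alpha)=\alpha\beta$.

Let $g$ be truthful. Clipping $g$ to $[0,1]$ keeps it truthful and does not raise its loss, so assume its values lie there. Fix $z_{-1}$ and let $t=g(*,z_{-1})$. Every agent with $Y=0$ gets a score of at least $t$. The agents with $Y=1$ and feature 1 missing have mass $\beta$ and get exactly $t$. The conditional loss is thus at least
$$
\alpha t^2+\beta(1-t)^2\ge\frac{\alpha\beta}{\alpha+\beta}=K\,R_B .
$$
Averaging over $z_{-1}$ gives $R_T\ge KR_B$. ∎

### Theorem 4 (the price under misclassification error)

*Proof.* Let $g$ be the truthful score of least squared loss. If $t$ is a value of $g$, then $g+s\,\mathbf 1[g=t]$ is truthful for all sufficiently small $s$ of either sign. Indeed, the perturbation preserves both ties and strict inequalities between values of $g$. Differentiating the loss at $s=0$ gives
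$$
\mathbb E[Y\mid g(Z)=t]=t .
$$
Hence $g$ takes values in $[0,1]$, and $\mathbb E(Y-g)^2=\mathbb E\,g(1-g)$. The truthful classifier $\mathbf 1[g\ge1/2]$ shows that
$$
\ell_T\le\mathbb E\min(g,1-g). \tag{6}
$$

Let $R_0=\mathbb E(Y-\eta(X))^2$. Using $\min(t,1-t)\le2t(1-t)$, Theorem 3 and $K\ge1$, we get
$$
\ell_T\le2(R_0+R_T)\le2K(R_0+R_B)=2K\,\mathbb E\,u(1-u).
$$
Put $e=\min(u,1-u)$. Then $u(1-u)=e(1-e)$ and $\mathbb Ee=\ell_B$. Jensen's inequality gives $\mathbb E\,u(1-u)\le\ell_B(1-\ell_B)$, which proves the upper bound.

For the lower bound, use the population of Step 3 above. It has $\ell_B=\epsilon\alpha$. Let $f$ be truthful and fix $z_{-1}$. If $f(*,z_{-1})=1$, all agents with $Y=0$ are accepted, and the conditional error is at least $\alpha$. Otherwise it is at least $\beta$.

These two errors are attained by accepting everyone and by accepting exactly when $z_1=1$. So $\ell_T=\min(\alpha,\beta)$, and
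$$
\frac{\ell_T}{\ell_B}=\frac{(1-\alpha)\min(\alpha,\beta)}{\alpha\beta}=\frac{1-\alpha}{\max(\alpha,\beta)}\ge(1-\alpha)K .
$$
∎

### Proposition 1 (additive bounds)

*Proof.* By independence, $u(a,z_{-i})$ and $u(b,z_{-i})$ average $\eta$ over the same law of the other features. So they differ by at most $c_i$. By (5), $u(*,z_{-i})$ exceeds $\min_au(a,z_{-i})$ by at most $c_i$. Lowering it to this minimum, for every $z_{-i}$, gives a score in $C_i$. Hence $\operatorname{dist}(u,C_i)^2\le\epsilon c_i^2$, and the first bound follows from Lemma 1 and (4).

The map $t\mapsto\min(t,1-t)$ is 1-Lipschitz. For the optimal truthful score $g$, (6) therefore gives
$$
\ell_T-\ell_B\le\mathbb E|g-u|\le\|g-u\|=(R_T-R_B)^{1/2}.
$$
∎

### Theorem 5 (separations for dependent features)

Let $P$ and $R$ be distributions on a finite set, with the support of $R$ contained in that of $P$. Fix $r>0$, and consider $M=\lceil e^{rn}\rceil$ blocks of $n$ symbols each. Under $\mathcal P_n$, all symbols are i.i.d. with law $P$. Under $\mathcal R_n$, one uniformly chosen block has i.i.d. symbols with law $R$ instead.

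**Lemma 2.** *As $n\to\infty$, the total variation distance between $\mathcal P_n$ and $\mathcal R_n$ tends to $1$ if $\mathrm{KL}(R\|P)>r$, and to $0$ if $\mathrm{KL}(R\|P)<r$.*

*Proof.* Let $L_j$ be the likelihood ratio $R^n/P^n$ of block $j$. Then $d\mathcal R_n/d\mathcal P_n=M^{-1}\sum_jL_j$. For a block drawn from $R^n$, the law of large numbers gives $n^{-1}\ln L_j\to\mathrm{KL}(R\|P)$ in probability. Choose $s$ strictly between $r$ and $\mathrm{KL}(R\|P)$.

In the first case, consider the event $\max_jL_j>e^{sn}$. Its $\mathcal R_n$-probability tends to 1. By Markov's inequality and a union bound, its $\mathcal P_n$-probability is at most $Me^{-sn}\to0$.

In the second case, put $L_j'=L_j\mathbf 1[L_j\le e^{sn}]$. Under $\mathcal P_n$ these variables are independent. Each has variance at most $e^{sn}$ and mean $\mu_n=R^n(L_j\le e^{sn})\to1$. Twice the total variation distance is
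$$
\mathbb E_{\mathcal P_n}\Big|\frac1M\sum_jL_j-1\Big|\le2(1-\mu_n)+\Big(\frac{e^{sn}}M\Big)^{1/2}\to0 .
$$
∎

*Proof of Theorem 5.* Fix $0<q<p\le1$ and $r>0$. Arrange $k=Mn$ bits in blocks as above, and let $Y$ be a fair coin. If $Y=1$, the bits are i.i.d. Bernoulli$(p)$. If $Y=0$, one uniformly chosen block has Bernoulli$(q)$ bits instead. Write $d(\cdot\|\cdot)$ for the divergence between Bernoulli laws, and put
$$
I=d\big((1-\epsilon)q\,\big\|\,(1-\epsilon)p\big).
$$

We first show that $r>I$ implies $\ell_T\to1/2$. Let $E_p$ be the law on $\{0,1,*\}$ of a Bernoulli$(p)$ bit that is missing with probability $\epsilon$. Given that this symbol is not 1, it equals 0 with probability
$$
s_p=1-\frac{\epsilon}{1-(1-\epsilon)p}.
$$
Note that $0\le s_p<s_q$.

When $Y=0$, form $Z'$ from $Z$ by dropping each visible 0 in the special block independently with probability $1-s_p/s_q$. The symbols of that block then have a law $R$ with $R(1)=(1-\epsilon)q$. Conditioned on not being 1, they have the same law as under $E_p$. Hence the support of $R$ lies in that of $E_p$, and $\mathrm{KL}(R\|E_p)=I$.

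Since $Z\to Z'$, every truthful classifier $f$ has error at least
$$
\tfrac12\Pr[f(Z)=0\mid Y=1]+\tfrac12\Pr[f(Z')=1\mid Y=0]\ \ge\ \tfrac12\big(1-\mathrm{TV}(\mathcal P_n,\mathcal R_n)\big),
$$
where $P=E_p$. By Lemma 2, this tends to $1/2$ when $r>I$. A constant classifier shows that $\ell_T\le1/2$.

(a) Take $p=1/2$ and $q=1/2-\gamma$. Each conditional probability $\Pr[X_i=1\mid X_{-i},Y]$ is a weighted average of $p$ and $q$, so it is within $\gamma$ of $1/2$. By the chain rule,
$$
\mathrm{KL}(E_q\|E_p)=I+\big(1-(1-\epsilon)q\big)\,d(s_q\|s_p)>I .
$$
Choose $r$ strictly between $I$ and $\mathrm{KL}(E_q\|E_p)$. Then $\ell_T\to1/2$, while Lemma 2 applied to $E_p$ and $E_q$ gives $\ell_B\to0$.

(b) Take $p=1$ and $q=1-t$. After flipping, the two kinds of bits have means $1-\delta$ and $1-\delta-t(1-2\delta)$. Let $J=d\big(1-\delta-t(1-2\delta)\,\|\,1-\delta\big)$. For $0<a<1$ we have $d(a+s\|a)=s^2/(2a(1-a))+O(|s|^3)$. So as $t\to0$,
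$$
I=\frac{t^2}2\Big(\frac1\epsilon-1\Big)+O(t^3),\qquad J=\frac{t^2}2\Big(\frac1{\delta(1-\delta)}-4\Big)+O(t^3).
$$
The hypothesis on $\delta$ says that the second coefficient is the larger. Fix $t$ small enough that $J>I$, and choose $r$ strictly between them. Then $\ell_T\to1/2$, and Lemma 2 gives $N(\delta)\to0$.

Finally, $\delta=\epsilon/(1+2\epsilon)$ satisfies the hypothesis because $(1+\epsilon)(1+3\epsilon)<(1+2\epsilon)^2$. ∎

### Proposition 2 (correlated missing data)

*Proof.* Two standard jointly normal variables with correlation $c$ differ in sign with probability $\arccos(c)/\pi$. By the central limit theorem, under independent deletion the majority of the visible bits differs from $Y$ with limiting probability
$$
\frac{\arccos\sqrt{1-\epsilon}}{\pi}=\frac{\arcsin\sqrt\epsilon}{\pi}\le\frac{\sqrt\epsilon}2 .
$$
Deletion occurs for half of the agents, so $\limsup\ell_B\le\sqrt\epsilon/4$. Likewise, the majority of bits flipped with probability $\delta$ has limiting error $\arccos(1-2\delta)/\pi\le\sqrt\delta$. This gives the second bound.

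For the third, let $U$ be the data of an agent with $Y=0$ and nothing missing. Let $V$ be the data of an agent with $Y=1$ under independent deletion. With probability $1-o(1)$, the numbers of zeros and of ones are both $k/2+o(k)$ in $U$, and both $(1-\epsilon)k/2+o(k)$ in $V$.

Both laws are invariant under permutations of the features, so we may couple them as follows. Draw the counts for $U$ and for $V$ independently. Choose strings with these counts, arranged so that $U\to V$ whenever $V$ has no more zeros and no more ones than $U$. Then apply the same uniformly random permutation to both.

Under this coupling, $U\to V$ with probability $1-o(1)$. Each of the two kinds of agent has mass $1/4$. Every truthful $f$ therefore has error at least
$$
\tfrac14\big(\Pr[f(U)=1]+\Pr[f(V)=0]\big)\ge\tfrac14\Pr[U\to V]=\tfrac14-o(1).
$$
∎

## C Other observations

**Missing rates that depend on the value.** Suppose that, given $(X,Y)$, the features go missing independently with known probabilities $\epsilon_i(X_i)\le\epsilon$. In Algorithm 1, replace $\epsilon$ by $\epsilon_i(a)$ in the case $z_i=a$. Make the same replacement in the definition of $P_{a,b}$, which remains a probability distribution. The proof of Theorem 1 is otherwise unchanged. So (2) also holds when, for example, poor evaluations are lost more often than good ones.

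**Continuous features.** Theorem 1 extends to infinite sets $A_i$, provided the channels are measurable and have finitely many messages. Define $m$ by minimizing over the closure of $\{Q_v(\cdot\mid b):b\in A_i\}$, which is compact. Every distribution $q$ in this closure still satisfies $Q_v(\cdot\mid a)\ge\epsilon q$, and that is all the proof uses.
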